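# Asymptotically Exact Sampling of Orderings with Gumbel-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation learning often replaces a Boltzmann distribution over the $d!$ orderings by the Gumbel-Matching distribution, which solves one assignment problem with noisy scores. This substitution has been justified only heuristically. We determine its bias. The Gumbel-Matching probability of an ordering equals its Boltzmann weight times the volume of a set defined by a spectral radius. For scores in $[0,B]$, the two distributions are within total variation distance $e^{3B}/\sqrt d$, so the bias vanishes as the problem grows. The rate $d^{-1/2}$ is optimal, and the largest admissible $B$ is of order $\log d$. The remaining bias is asymptotically a determinant involving the Sinkhorn matrix, and one determinant per sample removes it exactly for every $d$. Finally, we show that the reweighting used by the order learning method OSLow estimates its loss at half the intended temperature over a wide range of sample sizes.

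## 1 Introduction

Order-based structure learning turns the search for a causal graph into a search over permutations. To make this search differentiable, OSLow (Kamkari et al., 2023) places a Boltzmann distribution on permutation matrices and minimizes the expected negative log-likelihood of an autoregressive flow. The normalizing constant is a permanent, so the method draws from a substitute: it adds independent Gumbel noise to a $d\times d$ score matrix and returns the best assignment. This is the Gumbel-Matching distribution of Mena et al. (2018).

There are good reasons to distrust the substitute. The exact Gumbel trick uses $d!$ independent noise variables, and Gumbel-Matching uses $d^2$. It is already wrong for $d=2$: with score matrix $B\cdot I$ and $B$ small, the log-odds of the identity are about $4B/3$ instead of $2B$. One might expect such errors to accumulate over the rows until the two distributions have nothing in common.

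Two design choices in OSLow make the issue concrete. The method passes its scores through a sigmoid, so they stay bounded as $d$ grows. It then weights the sampled orderings by their Boltzmann factors. We therefore ask: *for bounded scores, what does Gumbel-Matching sample, and what does the reweighted loss estimate?*

The errors turn out to shrink with $d$. A single assignment problem asymptotically reproduces the Boltzmann probability of every set of orderings.

**Contributions.** (i) We derive the exact Gumbel-Matching law for arbitrary scores. (ii) For bounded scores, we prove convergence to the Boltzmann distribution in total variation at the optimal rate, and we identify the limiting likelihood ratio at every ordering. (iii) We locate the breakdown at logarithmic score range, with the sharp threshold $\frac12\log d$ for the odds between neighbouring orderings. (iv) We give weights that remove the bias exactly, and show that the weights in OSLow count the scores twice.

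## 2 Problem Setup

**Two Distributions over Orderings.** Let $d\ge2$ and $\Gamma\in\mathbb R^{d\times d}$. For a permutation $\sigma$ of $[d]$, the matrix $P_\sigma$ has ones at the entries $(i,\sigma(i))$. The Boltzmann distribution is
$$\alpha_\Gamma(\sigma)\propto e^{\langle\Gamma,P_\sigma\rangle}=\prod_iA_{i\sigma(i)},\qquad A_{ij}=e^{\Gamma_{ij}}.$$
Let $Y=\Gamma+\epsilon$, where $\epsilon$ has i.i.d. standard Gumbel entries. The Gumbel-Matching distribution $\mu_\Gamma$ is the law of $\hat\sigma=\arg\max_\sigma\langle Y,P_\sigma\rangle$. Adding a constant to a row or column of $\Gamma$ changes neither distribution.

When $\Gamma\in[0,B]^{d\times d}$ we write $\theta=e^B$, so that $1\le A_{ij}\le\theta$. The sigmoid in OSLow gives $B=1$. Two orderings are *neighbours* if they differ by a transposition.

**Order Learning.** Given a loss $\ell$ on orderings, OSLow aims to minimize $\mathcal L(\Gamma)=\mathbb E_{\alpha_\Gamma}\ell$. It draws $k$ samples from $\mu_\Gamma$, keeps the set $\mathcal H$ of distinct ones, and evaluates
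$$\widehat{\mathcal L}_k(\Gamma)=\frac{\sum_{\sigma\in\mathcal H}e^{\langle\Gamma,P_\sigma\rangle}\ell(\sigma)}{\sum_{\sigma\in\mathcal H}e^{\langle\Gamma,P_\sigma\rangle}}.\tag{1}$$

**Prices.** We attach a dual solution to each draw. Form the complete digraph on the columns, and give the arc $a\to j$ length $Y_{ia}-Y_{ij}$, where $i=\hat\sigma^{-1}(a)$. Since $\hat\sigma$ is almost surely the unique optimum, all cycles have positive length. Choose a root column $c$ uniformly and independently, and let $h_a$ be the shortest distance from $a$ to $c$. The *price vector* is $\hat w=\operatorname{softmax}(-h)$.

**Notation.** We write $\Delta$ for the open probability simplex in $\mathbb R^d$ and $dw$ for Lebesgue measure on $d-1$ of its coordinates. The vector of ones is $\mathbf 1$, the sum of the entries of $v$ is $|v|$, and $\rho$ is the spectral radius. Inequalities between vectors or matrices are entrywise, as are reciprocals of vectors.

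## 3 Related Work

Gumbel-Matching is a low-dimensional instance of perturb-and-MAP (Papandreou and Yuille, 2011). Such perturbations yield bounds on partition functions and approximate samplers (Hazan and Jaakkola, 2012; Tomczak, 2016; Balog et al., 2017). Hazan et al. (2013) obtain unbiased samples through a sequential procedure with many optimization calls. Mena et al. (2018) apply the idea to permutations, describe it as heuristic, and regard the resulting probabilities as intractable.

Later work corrects the marginals of individual rows (Kool et al., 2021), shows that symmetric orderings are sampled equally often (Min and Gomes, 2026), and proves privacy guarantees (Hu et al., 2026). In economics, Gumbel tastes give explicit match frequencies in continuum markets (Choo and Siow, 2006). To our knowledge, no earlier result bounds the distance between the full laws $\mu_\Gamma$ and $\alpha_\Gamma$ by a quantity that vanishes with $d$.

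Dedicated samplers for $\alpha_\Gamma$ are also available, including Markov chains for general weights (Jerrum et al., 2004; Chen et al., 2026) and rejection methods for dense graphs (Huber, 2006). Our subject is the accuracy of the sampler already used in permutation learning.

The closest work in technique is that of Mordant (2026). He uses uniformly rooted shortest-path potentials and a sum over directed trees to prove a central limit theorem for the optimal assignment cost. His costs are i.i.d., so the optimal permutation is uniform. Theorem 1(a) applies the same coordinates to unequal Gumbel scores. Our concentration lemma combines the martingale of Maurey (1979) with a disagreement-path coupling in the spirit of van den Berg (1999). A determinant similar to that of Theorem 3 appears in the permanent approximation of McCullagh (2014).

## 4 The Bias of Gumbel-Matching

### 4.1 The Exact Law

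For $w\in\Delta$, define a row-stochastic matrix and a determinant by
$$R(w)_{ij}=\frac{A_{ij}w_j}{(Aw)_i},\qquad D(\sigma,w)=\det\!\Big(I-P_\sigma^\top R(w)+\tfrac1d\mathbf 1\mathbf 1^\top\Big).$$
The determinant is a weighted count of spanning trees and is positive (Appendix A).

**Theorem 1 (Exact Law).** *Let $\Gamma$ be any real $d\times d$ matrix.*

*(a) With respect to counting measure and $dw$, the pair $(\hat\sigma,\hat w)$ has density*
$$\frac1d\,e^{\langle\Gamma,P_\sigma\rangle}\,\frac{D(\sigma,w)}{\prod_i(Aw)_i}.$$

*(b) We have $\mu_\Gamma(\sigma)=e^{\langle\Gamma,P_\sigma\rangle}\,V(\sigma)$, where*
$$V(\sigma)=\operatorname{Vol}\big\{t\in(0,\infty)^d:\ \rho\big(\operatorname{diag}(t)AP_\sigma^\top\big)<1\big\}.$$

Let $\nu$ be the probability measure on $\Delta$ proportional to $\prod_i(Aw)_i^{-1}dw$. It does not depend on $\sigma$, so part (a) gives
$$\frac{\mu_\Gamma(\sigma)}{\alpha_\Gamma(\sigma)}=\frac{\mathbb E_\nu D(\sigma,\cdot)}{\mathbb E_{\alpha_\Gamma\otimes\nu}D}.\tag{2}$$

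### 4.2 Bounded Scores

Our main result requires no structure of the scores beyond their range.

**Theorem 2 (Asymptotic Exactness).** *Let $\Gamma\in[0,B]^{d\times d}$ and $\theta=e^B$.*

*(a) Every ordering satisfies $\big|\log\big(\mu_\Gamma(\sigma)/\alpha_\Gamma(\sigma)\big)\big|\le B+\theta-1$.*

*(b) All neighbours $\sigma,\sigma'$ satisfy*
$$\left|\log\frac{\mu_\Gamma(\sigma')}{\mu_\Gamma(\sigma)}-\log\frac{\alpha_\Gamma(\sigma')}{\alpha_\Gamma(\sigma)}\right|\le\frac{6\theta(\theta-1)}{d+1}.$$

*(c) We have*
$$\mathrm{KL}(\alpha_\Gamma\|\mu_\Gamma)\le\frac{9\,\theta^2(\theta^2-1)^2}{8d},\qquad \mathrm{TV}(\alpha_\Gamma,\mu_\Gamma)\le\frac{3\,\theta(\theta^2-1)}{4\sqrt d}.$$

The total variation distance thus tends to zero whenever $\frac16\log d-B\to\infty$. Multiplying the noise by $\tau$ amounts to replacing $\Gamma$ by $\Gamma/\tau$. With sigmoid scores, annealed samples therefore follow $\alpha_{\Gamma/\tau}$ asymptotically down to $\tau=7/\log d$.

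The proof, in Appendix B, rests on the volume formula. Almost all of the volume $V(\sigma)$ lies where the spectral radius is within $O(1/d)$ of one. If we freeze all but two coordinates of $t$, the remaining two interact through an effective $2\times2$ matrix. Near criticality this matrix is close to rank one, and a rank-one matrix does not distinguish the two ways of matching two rows. This gives (b), and concentration of measure gives (c).

The ratio (2) need not tend to one at atypical orderings. Its limit is governed by the Sinkhorn matrix $S(\Gamma)$, the doubly stochastic matrix obtained by scaling the rows and columns of $A$.

**Theorem 3 (Shape of the Bias).** *Fix $B$, and let $D_S(\sigma)=\det\big(I-P_\sigma^\top S(\Gamma)+\frac1d\mathbf 1\mathbf 1^\top\big)$. As $d\to\infty$,*
$$\mu_\Gamma(\sigma)=(1+o(1))\;\alpha_\Gamma(\sigma)\,\frac{D_S(\sigma)}{\mathbb E_{\alpha_\Gamma}D_S},$$
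*uniformly over $\Gamma\in[0,B]^{d\times d}$ and all $d!$ orderings.*

The proof is in Appendix C.

### 4.3 Consequences for Order Learning

Theorem 1 shows how the samples should be weighted.

**Corollary 4 (Exact Correction).** *Write $\hat D=D(\hat\sigma,\hat w)$. For every $d$, $\Gamma$ and $\ell$,*
$$\mathcal L(\Gamma)=\frac{\mathbb E[\ell(\hat\sigma)/\hat D]}{\mathbb E[1/\hat D]}.$$
*If $\Gamma\in[0,B]^{d\times d}$, accepting each draw with probability $e^{1-\theta}/\hat D$ gives an exact sample from $\alpha_\Gamma$ after at most $\theta e^{\theta-1}$ draws on average.*

Each draw needs one assignment, one shortest-path computation and one determinant, which take $O(d^3)$ arithmetic operations. For sigmoid scores, fewer than 16 draws suffice on average, whatever the value of $d$.

The weights in (1) behave differently. The samples already carry their Boltzmann factors, and deleting duplicates has no effect until duplicates occur.

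**Proposition 5 (Halved Temperature).** *There is an absolute constant $C$ such that, for $B\le1$, $\Gamma\in[0,B]^{d\times d}$ and $0\le\ell\le1$,*
$$\mathbb E\big|\widehat{\mathcal L}_k(\Gamma)-\mathcal L(2\Gamma)\big|\le C\left(\frac1{\sqrt d}+\frac{e^{4B^2d}}{\sqrt k}+\frac{k^2e^d}{d!}\right).$$

The right side tends to zero throughout $e^{9d}\le k\le(d!)^{1/3}$. For small scores, $B=O(d^{-1/2})$, any $k\to\infty$ with $k\le(d!)^{1/3}$ suffices. In these ranges, (1) estimates the loss at $2\Gamma$. Both results are proved in Appendix D.

## 5 Examples

Two score matrices show how far Theorem 2 can be improved. In both, we split $[d]$ into two groups, set $\Gamma_{ij}=B$ when $i$ and $j$ are in the same group, and set $\Gamma_{ij}=0$ otherwise.

**Proposition 6 (Sharpness).** *Let $d\to\infty$.*

*(a) If the groups have equal size and $B>0$ is fixed, then*
$$\mathrm{TV}(\alpha_\Gamma,\mu_\Gamma)\sim\frac{\sinh(B/2)}{\sqrt{2\pi d}}.$$

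*(b) If one group is $\{1\}$ and $e^{2B}/d\to c\in(0,\infty)$, then the left side of Theorem 2(b) has a positive limit for some neighbours. For $c=1$, the probability of $\sigma(1)=1$ tends to $1/2$ under $\alpha_\Gamma$, whereas under $\mu_\Gamma$ it tends to*
$$1-\int_0^\infty\frac{e^{-x}}{1+x}\,dx=0.4036\ldots$$

**Rate.** By part (a), the worst-case distance is $\Theta(d^{-1/2})$ for every fixed $B>0$.

**Score Range.** By part (b), convergence in total variation fails at $B=\frac12\log d$. Combined with Theorem 2(b), it also gives a sharp threshold: the odds between neighbours are asymptotically correct, uniformly over $[0,B]^{d\times d}$, if and only if $e^{2B}=o(d)$.

## 6 Conclusion & Limitations

For bounded scores, Gumbel-Matching is an asymptotically exact Boltzmann sampler, and a determinant corrects it at any finite size. This supports the choice of sampler in OSLow and suggests replacing its weights by $1/\hat D$.

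We have not found the exact threshold for convergence in total variation. It lies between $\frac16\log d$ and $\frac12\log d$. The constants are also conservative: at $B=1$, the total variation bound is informative only for $d\ge170$, so Corollary 4 is the useful statement for small graphs. Finally, our results concern sampling and estimation. We have not tested whether the corrected weights improve the learned causal order.

## Appendix A: Proof of the Exact Law

Throughout the appendices, $K=P_\sigma^\top R(w)$. This is a positive stochastic matrix whose row $\sigma(i)$ is row $i$ of $R(w)$.

An *in-tree* rooted at $c$ is a map $b:[d]\setminus\{c\}\to[d]$ whose iterates lead every column to $c$. By the directed matrix-tree theorem, the sum
$$\tau_c=\sum_b\prod_{a\ne c}K_{a,b(a)}$$
over these in-trees is the principal minor of $I-K$ omitting $c$. The kernel of $I-K$ is spanned by $\mathbf 1$, so $\operatorname{adj}(I-K)=\mathbf 1\tau^\top$. The matrix determinant lemma then gives
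$$D(\sigma,w)=\sum_c\tau_c=\det(I-K+\mathbf 1q^\top)\quad\text{whenever }|q|=1.\tag{3}$$
In particular, $D$ is the product of $1-\lambda$ over the $d-1$ eigenvalues $\lambda\neq1$ of $K$.

**Proof of Theorem 1(a).** The variables $E_{ij}=e^{-Y_{ij}}$ are independent exponentials with rates $A_{ij}$, and $\hat\sigma$ minimizes $\prod_iE_{i\sigma(i)}$. Fix $\sigma$, a root $c$ and an in-tree $b$ rooted at $c$. The set
$$\mathcal T=\{(i,\sigma(i)):i\in[d]\}\cup\{(i,b(\sigma(i))):\sigma(i)\ne c\}$$
is a spanning tree of the complete bipartite graph on rows and columns.

We claim that, outside a null set, $\hat\sigma=\sigma$ and $b$ is the tree of shortest paths to $c$ exactly when there are positive vectors $u,v$ with $v_c=1$ and
$$E_{ij}=u_iv_j\ \text{ on }\mathcal T,\qquad E_{ij}>u_iv_j\ \text{ off }\mathcal T.\tag{4}$$
Moreover, in that case $\hat w=v/|v|$.

For the forward direction, take $v_a=e^{-h_a}$ and $u_i=E_{i\sigma(i)}/v_{\sigma(i)}$. With $a=\sigma(i)$, the triangle inequality $h_a\le\log(E_{ij}/E_{ia})+h_j$ reads $E_{ij}\ge u_iv_j$. Almost surely, shortest paths are unique and cycles have positive length. Equality therefore holds only on $\mathcal T$.

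Conversely, assume (4). Every assignment has product at least $\prod_iu_i\prod_jv_j$, with equality exactly when it lies in $\mathcal T$. A tree has at most one perfect matching, so $\hat\sigma=\sigma$. The arc $a\to j$ has length at least $\log v_j-\log v_a$, with equality exactly when $j=b(a)$. Hence $b$ is the shortest-path tree and $h_a=-\log v_a$. This proves the claim.

The map $(\log u,(\log v_j)_{j\ne c})\mapsto(\log E_{ij})_{(i,j)\in\mathcal T}$ is linear. It is unitriangular when the vertices of $\mathcal T$ are ordered by distance from $c$ and each is paired with its edge toward $c$. Each inequality in (4) has probability $e^{-A_{ij}u_iv_j}$. In these logarithmic coordinates, the density on the event (4) is thus
$$\prod_{(i,j)\in\mathcal T}(A_{ij}u_iv_j)\cdot\exp\Big(-\sum_iu_i(Av)_i\Big).$$

Each row lies in one or two edges of $\mathcal T$, and $\int_0^\infty x^{m-1}e^{-sx}dx=s^{-m}$ for $m=1,2$. Integrating out $\log u$ and putting $w=v/|v|$ leaves
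$$\prod_iR(w)_{i\sigma(i)}\prod_{a\ne c}K_{a,b(a)}.$$
The softmax Jacobian gives $\prod_{j\ne c}d\log v_j=dw/\prod_jw_j$, and
$$\prod_iR(w)_{i\sigma(i)}=e^{\langle\Gamma,P_\sigma\rangle}\,\frac{\prod_jw_j}{\prod_i(Aw)_i}.$$
Summing over $b$, averaging over $c$ and applying (3) proves the formula. ∎

**Proof of Theorem 1(b).** For $v\in(0,\infty)^d$, put $w=v/|v|$ and $t_i=|v|\,v_{\sigma(i)}/(Av)_i$. Then $P_\sigma v$ is a positive eigenvector of $\operatorname{diag}(t)AP_\sigma^\top$ with eigenvalue $|v|$. By the Perron–Frobenius theorem, $v\mapsto t$ is a bijection from $\{v>0:|v|<1\}$ onto the set defining $V(\sigma)$.

The matrix of derivatives $\partial\log t_i/\partial\log v_j$ is
$$\mathbf 1w^\top+P_\sigma-R(w)=P_\sigma(I-K+\mathbf 1w^\top).$$
By (3), its determinant has absolute value $D(\sigma,w)$. Therefore $dt=D(\sigma,w)\prod_i(Aw)_i^{-1}dv$. Writing $dv=r^{d-1}dr\,dw$ with $r=|v|$ gives
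$$V(\sigma)=\frac1d\int_\Delta\frac{D(\sigma,w)}{\prod_i(Aw)_i}\,dw.$$
Comparison with part (a) finishes the proof. ∎

## Appendix B: Proof of Asymptotic Exactness

Here $1\le A_{ij}\le\theta$. We bound the determinant, compare the volumes of neighbouring orderings, and prove a concentration inequality for $\alpha_\Gamma$. The first two steps split a rank-one part off a positive matrix, as in Doeblin's classical argument.

**Lemma 7.** *For all $\sigma$ and $w$, we have $e^{1-\theta}\le D(\sigma,w)\le\theta$.*

*Proof.* Put $r_{\sigma(i)}=1/(Aw)_i\in[1/\theta,1]$ and $Q=K-rw^\top$. Then
$$0\le Q\le(\theta-1)rw^\top,\qquad Q\mathbf 1=\mathbf 1-r\le(1-1/\theta)\mathbf 1.\tag{5}$$
So $G=\sum_{m\ge0}Q^m$ converges, $Gr=\mathbf 1$, and $\mathbf 1\le G\mathbf 1\le\theta\mathbf 1$. By (3) with $q=w$ and the determinant lemma,
$$D=\det\big(I-Q+(\mathbf 1-r)w^\top\big)=\det(I-Q)\,w^\top G\mathbf 1.$$
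Equivalently,
$$D=\exp\Big(-\sum_{m\ge1}\frac{\operatorname{tr}Q^m}m\Big)\sum_{m\ge0}w^\top Q^m\mathbf 1.\tag{6}$$
The second factor lies in $[1,\theta]$. The sum in the exponent lies between $0$ and $\operatorname{tr}(GQ)$. Finally, $GQ\le(\theta-1)Grw^\top=(\theta-1)\mathbf 1w^\top$, so $\operatorname{tr}(GQ)\le\theta-1$. ∎

**Lemma 8.** *Neighbours $\sigma,\sigma'$ satisfy $|\log V(\sigma')-\log V(\sigma)|\le6\theta(\theta-1)/(d+1)$.*

*Proof.* After relabelling rows and columns, $\sigma$ is the identity and $\sigma'$ exchanges $1$ and $2$. Let $\Omega$ and $\Omega'$ be the sets whose volumes are $V(\sigma)$ and $V(\sigma')$.

*Step 1: an expansion.* Let $W=A-\mathbf 1\mathbf 1^\top\ge0$. For $t\ge0$, put
$$Z=\operatorname{diag}(t),\qquad N=\sum_{m\ge0}(ZW)^mZ,\qquad \varphi(t)=\mathbf 1^\top N\mathbf 1\in[0,\infty].$$
Substitute $A=W+\mathbf 1\mathbf 1^\top$ in the series below and group its terms by the number of factors $\mathbf 1\mathbf 1^\top$. This gives
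$$H(t):=\sum_{m\ge0}A(ZA)^m=(I+WN)W+xy^\top\sum_{m\ge0}\varphi(t)^m,\tag{7}$$
where $x=(I+WN)\mathbf 1$ and $y^\top=\mathbf 1^\top(I+NW)$. All terms are nonnegative. Hence the conditions $\rho(ZA)<1$, $H(t)<\infty$ and $\varphi(t)<1$ are equivalent. Since $y\ge\mathbf 1$, we also have
$$0\le(I+WN)W\le(\theta-1)x\mathbf 1^\top\le(\theta-1)xy^\top.\tag{8}$$

*Step 2: two-dimensional sections.* Fix $t^0=(0,0,t_3,\dots,t_d)$ and put $s=\varphi(t^0)$. Consider the sections of $\Omega$ and $\Omega'$ in the coordinates $(t_1,t_2)$. The matrices defining the two sets share their principal submatrix on $\{3,\dots,d\}$. If $s\ge1$, this submatrix has spectral radius at least one, and both sections are empty.

Suppose $s<1$, and let $T$ be the upper left $2\times2$ block of $H(t^0)$. With $Z_1=\operatorname{diag}(t-t^0)$, grouping terms by the number of factors $Z_1$ gives
$$H(t)=\sum_{m\ge0}H(t^0)\big(Z_1H(t^0)\big)^m.$$
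The section of $\Omega$ is therefore $\{(t_1,t_2)>0:\rho(\operatorname{diag}(t_1,t_2)T)<1\}$. Denote its area by $a(T)$. Exchanging the first two columns of $A$ only exchanges the first two columns of $H(t^0)$. So the section of $\Omega'$ has area $a(T')$, where $T'$ is $T$ with its columns exchanged.

The function $a$ is nonincreasing in each entry, and $a(\lambda T)=\lambda^{-2}a(T)$. If $T^*$ has rank one, its section is a triangle with area
$$a(T^*)=\frac1{2T^*_{11}T^*_{22}}=\frac1{2T^*_{12}T^*_{21}},$$
which is unchanged by exchanging columns. Take $T^*$ to be the upper left block of $xy^\top/(1-s)$, evaluated at $t^0$. By (7) and (8), $T^*\le T\le(1+\delta)T^*$ with $\delta=(\theta-1)(1-s)$. It follows that
$$a(T')\ge(1+\delta)^{-2}a(T^*)\ge e^{-2\delta}a(T).$$
From now on, let $t$ be uniform on $\Omega$. Integrating over $t^0$ and applying Jensen's inequality yields
$$\log\frac{V(\sigma')}{V(\sigma)}\ge\log\mathbb E\,e^{-2\delta}\ge-2(\theta-1)\,\mathbb E[1-s].\tag{9}$$

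*Step 3: a typical point is nearly critical.* Let $\lambda=\rho(ZA)<1$, and let $p$ be the Perron vector with $|p|=1$. The equation $ZAp=\lambda p$ can be written as
$$(I-ZW)p=t+(1-\lambda)p.$$
Since $W\le(1-1/\theta)A$, we have $ZWp\le(1-1/\theta)p$, and so $\sum_m(ZW)^mp\le\theta p$. Applying $\mathbf 1^\top\sum_m(ZW)^m$ to the displayed equation gives $1\le\varphi(t)+\theta(1-\lambda)$.

By homogeneity of the spectral radius, $\mathbb P(\lambda<z)=z^d$ for $z\in[0,1]$. Thus
$$\mathbb E[1-\varphi(t)]\le\frac{\theta}{d+1}.\tag{10}$$

*Step 4: removing two coordinates.* Given $t^0$, the pair $(t_1,t_2)$ is uniform on the section $\Sigma$ of $\Omega$. The function $\varphi$ is a power series with nonnegative coefficients. For $(t_1,t_2)\in\Sigma$ and $0<z\le1$, we therefore have
$$\varphi(zt_1,zt_2,t_3,\dots,t_d)\le s+z(\varphi(t)-s)<s+z(1-s).$$
Hence $1-\varphi\ge(1-z)(1-s)$ on $z\Sigma\subseteq\Sigma$, a set of conditional probability $z^2$. Integrating over $z$ gives $\mathbb E[1-\varphi(t)\mid t^0]\ge(1-s)/3$.

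By (10), $\mathbb E[1-s]\le3\theta/(d+1)$. Substituting into (9) proves one inequality, and exchanging the roles of $\sigma$ and $\sigma'$ proves the other. ∎

**Lemma 9.** *Suppose that $|f(\sigma)-f(\sigma')|\le L$ for all neighbours, and write $\alpha=\alpha_\Gamma$. Then, for every real $\lambda$,*
$$\log\mathbb E_\alpha e^{\lambda(f-\mathbb E_\alpha f)}\le\frac{\lambda^2dL^2(\theta+1)^2}{32}.$$
*Consequently, the distribution $\beta\propto\alpha e^f$ satisfies*
$$\mathrm{KL}(\alpha\|\beta)\le\frac{dL^2(\theta+1)^2}{32},\qquad\mathrm{TV}(\alpha,\beta)\le\frac{\sqrt d\,L(\theta+1)}8.$$

*Proof.* Measure the distance between permutations by the least number of transpositions separating them. We first prove a coupling claim by induction on $m$.

*If two $m\times m$ weight matrices with entries in $[1,\theta]$ agree outside one row or outside one column, their Boltzmann distributions can be coupled at expected distance at most $(\theta-1)/2$.*

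The case $m=1$ is trivial. Transposing the matrices inverts the permutations and preserves distance, so assume that the matrices $C,C'$ differ in row 1. The two laws of the image of 1 are proportional to $C_{1j}q_j$ and $C'_{1j}q_j$, where $q_j$ is the permanent of their common minor. The odds of any event differ under these laws by a factor of at most $\theta^2$. Two probabilities with such odds differ by at most $(\theta-1)/(\theta+1)$. We can therefore couple the images $j,j'$ so that they disagree with at most this probability.

If $j=j'$, complete the two permutations identically. Otherwise, compose the second permutation with the transposition of the columns $j$ and $j'$. Both permutations now send 1 to $j$. Their remaining parts are Boltzmann for two $(m-1)\times(m-1)$ matrices that differ only in column $j'$. By induction, the original permutations can be coupled at conditional expected distance at most
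$$1+\frac{\theta-1}2=\frac{\theta+1}2.\tag{11}$$
Multiplying by $(\theta-1)/(\theta+1)$ proves the claim.

Now reveal $\sigma(1),\dots,\sigma(d)$ in turn under $\alpha$. Given the past, the remaining rows are Boltzmann for a submatrix of $A$. The argument for (11) shows that the conditional means of $f$ for any two values of the next image differ by at most $L(\theta+1)/2$. Each martingale increment thus lies conditionally in an interval of this length, and Hoeffding's lemma gives the first bound.

Finally, $\mathrm{KL}(\alpha\|\beta)=\log\mathbb E_\alpha e^{f-\mathbb E_\alpha f}$, and Pinsker's inequality gives the last bound. ∎

**Proof of Theorem 2.** Part (a) follows from (2) and Lemma 7. By Theorem 1(b), $\mu_\Gamma\propto\alpha_\Gamma V$, so part (b) is Lemma 8. Part (c) is Lemma 9 with $f=\log V$ and $L=6\theta(\theta-1)/(d+1)$. ∎

## Appendix C: Proof of Theorem 3

We use Hilbert's projective metric on positive vectors,
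$$d_H(z,z')=\log\max_{i,j}\frac{z_iz'_j}{z_jz'_i}.$$
Taking reciprocals preserves $d_H$. By Birkhoff (1957), a matrix with entries in $[1,\theta]$ contracts it by a factor of at most $\eta=(\theta-1)/(\theta+1)$. As in Franklin and Lorenz (1989), the Sinkhorn update $\Phi(z)=1/\big(A^\top(1/(Az))\big)$ therefore contracts it by $\eta^2$.

Let $y\in\Delta$ be the column scaling of the Sinkhorn matrix. Then $\Phi(y)=y$, $S(\Gamma)=R(y)$ and $D_S(\sigma)=D(\sigma,y)$. The entries of $\Phi(y)$ are within a factor $\theta$ of each other, so $y_j\le\theta/d$.

By (2) and Lemma 7, it suffices to show that $D(\sigma,w)-D(\sigma,y)\to0$ in probability for $w\sim\nu$, uniformly in $\Gamma$ and $\sigma$. Below, $o(1)$ terms hold with probability tending to one, uniformly over coordinates, at rates depending only on $\theta$.

**Step 1: the prices.** Draw $w\sim\nu$ and independent standard exponentials $g_i$, and put $u_i=g_i/(Aw)_i$. The density of $(u,w)$ is proportional to $e^{-u^\top Aw}$.

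Set $\bar u=u/|u|$ and $v=|u|w$. With $r=|u|$, we have $du\,dw=r^{d-1}dr\,d\bar u\,dw=d\bar u\,dv$. So $(\bar u,v)$ has density proportional to $e^{-\bar u^\top Av}$. Consequently, the variables
$$\xi_j=v_j(A^\top\bar u)_j=w_j(A^\top u)_j$$
are i.i.d. standard exponentials, independent of $\bar u$. Put $z=1/(A^\top u)$, so that $w_j=z_j\xi_j$.

Each ratio $(Aw)_i/(Az)_i$ is an average of the $\xi_j$ with weights depending only on $\bar u$. Each ratio $(A^\top u)_j/\big(A^\top(1/(Aw))\big)_j$ is an average of the $g_i$ with weights depending only on $w$. All these weights are at most $\theta^2/d$. By Bernstein's inequality and a union bound, all $2d$ ratios are $1+o(1)$.

It follows that $d_H(z,\Phi(z))=o(1)$. By contraction,
$$d_H(z,y)\le\frac{d_H(z,\Phi(z))}{1-\eta^2}=o(1).$$
Since $\sum_jz_j\xi_j=1$ and $\sum_jy_j\xi_j=1+o(1)$, we get $z_j=(1+o(1))y_j$. Hence
$$w_j=(1+o(1))\,y_j\xi_j,\qquad (Aw)_i=(1+o(1))(Ay)_i.\tag{12}$$

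**Step 2: the determinant.** By (5),
$$w^\top Q^m\mathbf 1\le(1-1/\theta)^m,\qquad\operatorname{tr}Q^m\le(\theta-1)(1-1/\theta)^{m-1}.$$
Both series in (6) therefore converge uniformly, and it suffices to compare each fixed term at $w$ and at $y$.

We have $Q_{\sigma(i),j}=(A_{ij}-1)w_j/(Aw)_i$. By (12), each fixed term at $w$ equals $1+o(1)$ times a sum of the form
$$X=\sum_{j_1,\dots,j_n}c(j_1,\dots,j_n)\prod_{l=1}^ny_{j_l}\xi_{j_l}.$$
Here $n$ is fixed, and the coefficients are deterministic and lie in $[0,\theta^n]$. The same term at $y$ is obtained by setting every $\xi_j=1$.

Recall that $y_j\le\theta/d$. Only the $O(d^{n-1})$ tuples with a repeated index make $\mathbb EX$ differ from the value at $y$, so this difference is $O(1/d)$. Only the $O(d^{2n-1})$ pairs of tuples sharing an index contribute to the variance, so $\operatorname{Var}X=O(1/d)$. The constants depend only on $n$ and $\theta$. Chebyshev's inequality completes the proof. ∎

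## Appendix D: Estimators and Examples

**Proof of Corollary 4.** Dividing the density in Theorem 1(a) by $D$ leaves a finite positive multiple of $\alpha_\Gamma\otimes\nu$. This proves the identity and shows that an accepted draw has law $\alpha_\Gamma$. By Lemma 7, the acceptance probability lies in $[e^{1-\theta}/\theta,1]$. ∎

**Proof of Proposition 5.** Write $\mu=\mu_\Gamma$, $\alpha=\alpha_\Gamma$ and $f(\sigma)=\langle\Gamma,P_\sigma\rangle$. By Theorem 2(a), $e^{-e}\le\mu/\alpha\le e^e$. Since $\alpha(\sigma)\le e^d/d!$, a duplicate occurs among the $k$ draws with probability at most $k^2e^{e+d}/d!$.

Put $\omega=e^f/\mathbb E_\mu e^f$ and $\beta=\omega\mu$. Let $\bar\omega$ and $\bar m$ be the averages of $\omega$ and $\omega(\ell-\mathbb E_\beta\ell)$ over all $k$ draws. Their means are $1$ and $0$. When there are no duplicates, $\widehat{\mathcal L}_k-\mathbb E_\beta\ell$ equals $\zeta=\bar m/\bar\omega$. Since $|\zeta|\le1$ and $\zeta=\bar m+\zeta(1-\bar\omega)$,
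$$\mathbb E|\zeta|\le2\sqrt{\mathbb E_\mu\omega^2/k}.$$
The function $f$ changes by at most $2B$ between neighbours. By Lemma 9 with $\lambda=2$ and Jensen's inequality,
$$\mathbb E_\mu\omega^2\le e^{3e}\,\frac{\mathbb E_\alpha e^{2f}}{(\mathbb E_\alpha e^f)^2}\le e^{3e}\,e^{B^2d(\theta+1)^2/2}\le e^{3e}\,e^{8B^2d}.$$

Finally, $\beta\propto\alpha_{2\Gamma}V$ by Theorem 1(b). Apply Lemma 9 to $\alpha_{2\Gamma}$, with $\theta^2$ in place of $\theta$, and to the function $\log V$ controlled by Lemma 8. This gives $\mathrm{TV}(\beta,\alpha_{2\Gamma})=O(d^{-1/2})$. Adding the three errors proves the claim. ∎

**Proof of Proposition 6.** In both examples, $R(w)$ has at most two distinct rows. The eigenvalues of $K$ are then $1$, $\operatorname{tr}K-1$ and zeros, so
$$D(\sigma,w)=2-\sum_iR(w)_{i\sigma(i)}.\tag{13}$$

*(a)* Let $d=2m$ and $p=\theta/(1+\theta)$. Let $s$ be the mass that $w$ puts on the first group, and put $q=s(1-s)$. Under $\nu$, the density of $s$ is proportional to
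$$q^{m-1}\big(\theta+(\theta-1)^2q\big)^{-m}.$$
The ratio $q/(\theta+(\theta-1)^2q)$ is uniquely maximized at $s=1/2$, so $s\to1/2$ in probability.

By symmetry, $\mathbb E_\nu R_{ij}$ equals $a/m$ within groups and $(1-a)/m$ across groups, where
$$a=\mathbb E_\nu\frac{\theta s}{\theta s+1-s}\longrightarrow p.$$
Let $X(\sigma)$ count the rows of the first group matched to columns of the second. By (2) and (13), the ratio $\mu_\Gamma/\alpha_\Gamma$ is proportional to $(1-a)m+(2a-1)X$. With expectations under $\alpha_\Gamma$, it follows that
$$\mathrm{TV}(\alpha_\Gamma,\mu_\Gamma)=\frac{|2a-1|\;\mathbb E|X-\mathbb EX|}{2\big((1-a)m+(2a-1)\mathbb EX\big)}.$$

Under $\alpha_\Gamma$, the probability of $X=x$ is proportional to $\binom mx^2\theta^{-2x}$, and hence to the square of the $\mathrm{Binomial}(m,1-p)$ mass function. By the local de Moivre–Laplace theorem, $X$ is asymptotically normal with mean $m(1-p)$ and variance $mp(1-p)/2$. Its mass function is at most a constant times the binomial one, so the standardized moments also converge. Thus $\mathbb EX\sim m(1-p)$ and $\mathbb E|X-\mathbb EX|\sim\sqrt{mp(1-p)/\pi}$. Substituting gives
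$$\mathrm{TV}(\alpha_\Gamma,\mu_\Gamma)\sim\frac{2p-1}{4\sqrt{\pi mp(1-p)}}=\frac{\sinh(B/2)}{\sqrt{2\pi d}}.$$

*(b)* Add $B$ to the first row and to the first column of $\Gamma$, and subtract $B$ from every entry. Then $A_{11}=\theta^2$ and all other entries of $A$ equal 1.

Put $z=(\theta^2-1)w_1$, so that $\nu\propto dw/(1+z)$. By (13),
$$D(\sigma,w)=\frac{1+w_1z}{1+z}\ \text{ if }\sigma(1)=1,\qquad D(\sigma,w)=1+\frac{w_jz}{1+z}\ \text{ if }\sigma(1)=j\ne1.$$
Under the uniform distribution on $\Delta$, each $w_j$ has mean $1/d$, and $z$ converges in law to $c\xi$ with $\xi$ standard exponential. By (2), the quotient of the values of $\mu_\Gamma/\alpha_\Gamma$ in the two cases tends to
$$\kappa(c)=\frac{\mathbb E(1+c\xi)^{-2}}{\mathbb E(1+c\xi)^{-1}}<1.$$
A single transposition connects the two cases, which proves the first assertion.

For $c=1$, put $\gamma=\mathbb E(1+\xi)^{-1}$. Integration by parts gives $\mathbb E(1+\xi)^{-2}=1-\gamma$. The odds of $\sigma(1)=1$ under $\alpha_\Gamma$ are $\theta^2/(d-1)\to1$. Under $\mu_\Gamma$ they therefore tend to $\kappa(1)=(1-\gamma)/\gamma$, so the probability tends to $1-\gamma$. ∎
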